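# Unbiased backpropagation through time in layered networks, in real time and with constant memory per neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Physical neuronal networks must assign credit across space and time without recording their own history. Generalized Latent Equilibrium (GLE) does so with a few variables per neuron, but only approximates the gradient. We show that in layered networks this bias can be removed at the same order of memory. A pulse crosses the layers with random delays, each neuron holds two numbers when it passes, and spatial backpropagation runs on the held values. At fixed weights, the expected update is exact gradient descent on the integrated cost for every continuous input. The result covers smooth dynamical neurons, and also integrate-and-fire neurons with transversal threshold crossings and smooth synaptic currents. The second moment exceeds the norm bound of static backpropagation by at most one single-neuron constant per layer. For smooth retrospective or instantaneous GLE neurons and stationary mixing inputs, slowly plastic weights track the gradient flow. For leaky integrators, a variant needs no shared signal and is unbiased for truncated backpropagation through time in recurrent networks. Randomness is essential: on a network of $2N$ neurons, a deterministic rule with continuous state needs $N^3-N^2$ variables merely to guarantee descent.

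## 1 Introduction

An animal cannot pause the world while it learns from it. By the time an error becomes visible, the activity that caused it has passed through several stages of slow neurons and has been overwritten. A physical learning system has to connect the two using only what its components still hold.

Machine learning has two exact answers. Backpropagation through time (BPTT) and its continuous counterpart, the adjoint method (AM), store the trajectory and traverse it backwards [1,2]. Real-time recurrent learning (RTRL) runs forwards, but carries $O(N^3)$ sensitivities for $N$ neurons [3].

Cheaper online rules give something up. Eligibility traces discard temporal dependencies that pass through other neurons [4,5]. They are exact for one layer of independent dynamical units, but not for a stack of such layers [6,7]. Unbiased alternatives either probe the network along random directions, at a variance that grows with $N$ [8,9], or update $N\times N$ matrices nonlocally [10,11].

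Ellenberger et al. proposed another route with GLE [12]. It uses one error neuron per neuron and replaces the integral over the future by an extrapolation. This preserves the phase shift of each adjoint operator but inverts its gain. They note that convergence is not guaranteed for signals faster than the membranes, and they leave spiking and recurrent networks open. A later refinement learns a gain correction and remains approximate [13].

The underlying question is whether a local, real-time rule with constant memory per neuron can follow the true gradient of a deep dynamical network. We show that it can in layered networks, provided it is allowed to be random.

Each neuron transmits a perturbation with a distribution of lags. The gradient is therefore an average, over one lag per layer, of spatial backpropagation through a snapshot whose layers are taken at different times. These lags can be drawn before the error is known, so the snapshot can be collected while the signal passes. Only time is sampled. The sum over neurons is carried out exactly, which keeps dimension factors out of the variance.

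Sections 2.1–2.3 introduce the rule and the main theorem. Section 2.4 treats weights that change while the network runs. Section 2.5 removes the shared pulse and admits recurrence, for leaky integrators. Section 2.6 gives memory lower bounds for deterministic and randomized rules. Related work and limitations follow in the Discussion, and all proofs are in the Methods.

## 2 Results

### 2.1 Neurons and networks

Layers $\ell=1,\dots,L$ receive currents $I_\ell=W_\ell r_{\ell-1}$, where $r_0=x$ is the input. The input and the target $y$ are arbitrary continuous functions on $[0,T]$. The cost is $C(t)=c(r_L(t),y(t))$ with $c$ continuously differentiable, and $\varepsilon(t)=-\nabla_r c$ is the output error. As in the large-scale simulations of [12], errors do not perturb the forward dynamics.

Vector norms are Euclidean, and $\circ$ denotes the componentwise product. We write $w$ for a bound on the operator norms of the weight matrices, and $R$ for a bound on all $\|r_\ell(t)\|$.

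A neuron is a causal map from continuous currents to continuous outputs, started from a fixed state. We call it **regular** if two conditions hold. First, it is Fréchet differentiable in the supremum norm at the current it receives, with

$$\delta r_i(t)=h_i^0(t)\,\delta I_i(t)+\int_0^t h_i(t,s)\,\delta I_i(s)\,ds \tag{1}$$

for bounded measurable $h_i^0$ and $h_i$. Second, for any one starting time $s$, the neuron can generate $t\mapsto h_i(t,s)$ online from its own state and input, using a fixed number $D$ of extra variables. We call these its **trace**.

The following models are regular (Methods 5.1).

- **Smooth neurons** $\dot z=f(z,I)$, $r=g(z,I)$, with $z\in\mathbb R^D$, $f,g\in C^1$ and a solution on $[0,T]$. These include adaptive neurons and the channels of diagonal state space layers.
- **GLE neurons** $\tau^{\rm m}\dot u=-u+I$, $r=\varphi(u+\tau^{\rm r}\dot u)$, a special case with $D=1$. Put $\alpha_i=\tau_i^{\rm r}/\tau_i^{\rm m}$ and $k_i(\Delta)=e^{-\Delta/\tau^{\rm m}_i}/\tau^{\rm m}_i$, and let $\varphi_i'(t)$ be the slope of the activation at time $t$. Then

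$$h_i^0(t)=\alpha_i\varphi_i'(t),\qquad h_i(t,s)=(1-\alpha_i)\,\varphi_i'(t)\,k_i(t-s). \tag{2}$$

- **Leaky integrate-and-fire neurons** with reset, whose output is the spike train filtered by $t^2e^{-t/\tau_{\rm s}}$. Every threshold crossing must have positive slope, and none may fall at time $T$. Here $D=4$.

### 2.2 The tagging circuit

Each layer, including the input, has one interneuron. These fire in sequence at times $s_0\le s_1\le\dots\le s_L$, and we call one such sequence a **wave**.

The gaps $\Delta_\ell=s_\ell-s_{\ell-1}$ are independent. The gap $\Delta_\ell$ is zero with probability $q_\ell$, and its remaining mass has density $p_\ell$ on $(0,\infty)$. We require $q_\ell>0$ if some $h_i^0$ in the layer is nonzero, and $p_\ell(\Delta)>0$ whenever some $h_i(s+\Delta,s)$ is nonzero. After a positive rest interval, the next wave begins. Cycles are independent and identically distributed, are independent of the data, and have finite mean length $T_{\rm c}$.

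At time $s_{\ell-1}$, each neuron of layer $\ell$ restarts its trace. At time $s_\ell$, it stores a **tag** of two numbers:

$$\hat r_i=r_i(s_\ell),\qquad d_i=\begin{cases}h_i^0(s_\ell)/q_\ell&\text{if }\Delta_\ell=0,\\[2pt] h_i(s_\ell,s_{\ell-1})/p_\ell(\Delta_\ell)&\text{if }\Delta_\ell>0.\end{cases} \tag{3}$$

Input channels store only $\hat r_i$. When the wave reaches the output, the error circuit computes

$$e_L=d_L\circ\varepsilon(s_L),\qquad e_\ell=d_\ell\circ W_{\ell+1}^{\mathsf T}e_{\ell+1},\qquad G_\ell=e_\ell\,\hat r_{\ell-1}^{\mathsf T}, \tag{4}$$

and $W_\ell$ changes in proportion to $G_\ell$.

Equation (4) is spatial backpropagation with slopes and rates replaced by tags. The rule stores $D+2$ numbers per neuron and one timer per layer. Synapses store only their weights. The forward dynamics are never interrupted, and no input is replayed.

### 2.3 Tagged errors implement AM/BPTT in expectation

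As is usual for online gradient rules, we first hold the weights fixed and accumulate the updates. Quantities that refer to times before $0$ are set to zero. The size of the updates is governed by the single-neuron constants

$$\kappa_\ell=\sup_{i\in\text{layer }\ell,\ t\le T}\left(\frac{h_i^0(t)^2}{q_\ell}+\int_0^t\frac{h_i(t,t-\Delta)^2}{p_\ell(\Delta)}\,d\Delta\right),$$

with $0/0=0$.

**Theorem 1.** *Consider a layered network of regular neurons with fixed weights, any continuous input and target, and waves that are stationary in time. For every layer $\ell$ and all $0\le t_1<t_2\le T$,*

$$T_{\rm c}\,\mathbb E\sum G_\ell=-\nabla_{W_\ell}\int_{t_1}^{t_2}C(t)\,dt, \tag{5}$$

$$T_{\rm c}\,\mathbb E\sum\|G_\ell\|_F^2\le\kappa_\ell\cdots\kappa_L\;w^{2(L-\ell)}R^2\int_{t_1}^{t_2}\|\varepsilon(t)\|^2\,dt, \tag{6}$$

*where the sums run over the waves that end in $(t_1,t_2]$.*

Equation (5) involves no truncation and no condition on the speed of the signals. Apart from the $\kappa_\ell$, the bound (6) is the usual norm bound for backpropagation in a static network. For GLE neurons these constants are explicit.

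**Corollary 1.** *Consider GLE neurons with $|\varphi'|\le1$ and $\tau_i^{\rm m}\in[\tau_-,\tau_+]$, and put $\Gamma=2+e^{-1}\ln(\tau_+/\tau_-)$.*

*(a) There is a gap law, depending only on $\tau_\pm$, with $\kappa_\ell\le\Gamma\max_i\big(\alpha_i^2+(1-\alpha_i)^2\big)$. In particular, $\kappa_\ell\le\Gamma$ if $0\le\tau_i^{\rm r}\le\tau_i^{\rm m}$.*

*(b) Suppose that the neurons of each layer share time constants $0\le\tau^{\rm r}\le\tau^{\rm m}$. Then there are gap laws with $d_i=\varphi_i'(s_\ell)$ and $\kappa_\ell\le1$, and no trace is needed.*

*(c) If in addition $\varphi'\ge0$ and all rates and inputs lie in $[-1,1]$, two bits per neuron suffice. Equation (5) still holds, and (6) holds with $\kappa_\ell=1$ and $R^2$ equal to the largest layer width.*

As an example, the MNIST-1D network of [12] has six hidden layers with populations $(\tau^{\rm m},\tau^{\rm r})=(1.2,1.2)$, $(1.2,0.2)$ and $(0.6,0.2)$, and an instantaneous readout. In the hidden layers take $q_\ell=0.58$, and otherwise an exponential gap of mean $1.2$. This gives $\kappa_\ell<1.73$, so the product in (6) is below $27$ at every width.

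### 2.4 Learning with plastic weights

We now apply each update as soon as it is available, to a network that keeps running. We make three assumptions, with constants $M$ and $t_0>0$.

1. The neurons are GLE neurons with $0\le\tau_i^{\rm r}\le\tau_i^{\rm m}$, $\tau_i^{\rm m}\in[\tau_-,\tau_+]$, $\varphi\in C^2$, $\varphi(0)=0$, $|\varphi'|\le1$ and $|\varphi''|\le M$. The gaps follow Corollary 1(a), and rest intervals last at least $t_0$.
2. The cost has finite mean, and $\nabla_r c$ is bounded by $M$ and $M$-Lipschitz in $r$.
3. The stream $(x,y)$ is stationary, with $\|x\|\le R$ for some $R\ge1$. Its mixing coefficient satisfies $\beta(t)\le Me^{-t/M}$. Here $\beta(t)$ is the total variation distance between the joint law of the stream before $0$ and after $t$, and the product of the two marginals.

Let $\theta$ collect all weights, and let $\mathcal C(\theta)$ be the mean cost in the stationary state. The network runs with weights $\theta_0$ at all negative times. Waves begin at time $0$, and wave $n$ ends with the update $\theta_{n+1}=\theta_n+\eta R^{-2}G^{(n)}$.

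**Theorem 2.** *Under assumptions 1–3, let $\bar\theta$ solve $d\bar\theta/ds=-R^{-2}\nabla\mathcal C(\bar\theta)$ with $\bar\theta(0)=\theta_0$. Suppose that its weight matrices have operator norm at most $w-1$ for $s\le S$. Then, for $0<\eta\le1/2$ and $0<\delta\le1$,*

$$\mathbb P\Big(\max_{n\le S/\eta}R\,\|\theta_n-\bar\theta(n\eta)\|_F>\delta\Big)\le K\,\frac{\eta\,\ln^2(1/\eta)\,\ln(2R)}{\delta^2}.$$

*The constant $K$ depends only on $L,w,M,\tau_\pm,t_0$ and $S$.*

The scale $R\|\theta-\bar\theta\|_F$ is the relevant one, because it bounds the difference in mean cost up to a constant. The bandwidth of the input does not enter, and the width enters only through $w$, $M$ and $\ln(2R)$.

### 2.5 Independent clocks and recurrent networks

For leaky integrators, the interneurons can be removed. Let

$$\tau_i\dot u_i=-u_i+\sum_jW_{ij}r_j,$$

where $r_j$ is either an input or $\varphi(u_j)$, with $\varphi\in C^1$, $|\varphi'|\le1$ and $\tau_i\in[\tau_-,\tau_+]$. In a recurrent network, $w$ and $R$ refer to the whole weight matrix and the whole rate vector.

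Fix the present time $t$ and put $\zeta=\varphi'(t)\circ\varepsilon(t)$, which is zero outside the output neurons. As a function of the age $a$ of an event, the adjoint of $C(t)$ obeys

$$\tau\circ\frac{d\lambda}{da}=-\lambda+\varphi'(t-a)\circ W^{\mathsf T}\lambda,\qquad\tau\circ\lambda(0)=\zeta, \tag{7}$$

with one component per neuron. It gives $-\nabla_WC(t)=\int_0^t\lambda(a)\,r(t-a)^{\mathsf T}da$.

Now give every neuron and input channel an independent Poisson clock of rate $\nu$. At a tick, it stores $r_j$ and $\varphi'_j$ and starts a timer. Let $\Pi_j$ be the set of ages of the tags it holds at time $t$, and let $p(a)$ be their mean density. Define

$$\hat\lambda_i(a)=\zeta_ik_i(a)+\sum_{b\in\Pi_i,\ b<a}e_i(b)\,k_i(a-b),\qquad e_j(a)=\frac{\varphi_j'(t-a)}{p(a)}\sum_iW_{ij}\hat\lambda_i(a), \tag{8}$$

$$\dot W_{ij}\propto G_{ij}=\sum_{a\in\Pi_j}\hat\lambda_i(a)\,\frac{r_j(t-a)}{p(a)}. \tag{9}$$

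The errors $e_j(a)$ are needed only for $a\in\Pi_j$. They flow from younger to older tags, so the error circuit has no loops even when the network does. Each synapse uses only variables of the two neurons it connects, and plasticity is always on.

**Theorem 3.** *For leaky integrators with fixed weights, the following hold at every time $t$.*

*(a) In a layered network, let each unit keep only its latest tag, with $\nu=1/(L\tau_+)$, so that $p(a)=\nu e^{-\nu a}$. Then $\mathbb EG=-\nabla_WC(t)$ and*

$$\mathbb E\|G_\ell\|_F^2\le(L\tau_+/\tau_-)^{L-\ell+1}w^{2(L-\ell)}R^2\|\varepsilon(t)\|^2 .$$

*(b) For arbitrary connectivity, let tags be kept for a time $H$. Then $p=\nu$ on $[0,H]$, and each unit holds $\nu H$ tags on average. The mean $\mathbb EG$ is the negative BPTT gradient truncated at horizon $H$, and $\mathbb E\|G\|_F^2\le KR^2\|\varepsilon(t)\|^2$ with $K=K(w,\tau_-,\nu,H)$.*

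*Suppose further that the propagator of (7) satisfies $\|\Phi(a,b)\|\le Ae^{-\gamma(a-b)}$ with $\gamma>0$, and that $\nu\ge A^2w^2/(\gamma\tau_-^2)$. Then $K$ can be chosen to depend on $A$ and $\gamma$ instead of $H$, and the truncation error is at most $AR\|\varepsilon(t)\|e^{-\gamma H}/(\gamma\tau_-)$.*

*(c) Let $V$ be a fixed weight perturbation, confined to one layer in case (a) and acting from time $t-H$ onwards in case (b). Let $\delta u$ be the first-order voltage response to $V$. Then*

$$\operatorname{Var}\langle V,G\rangle\le K\|\varepsilon(t)\|^2\Big(\|V\|_{\rm op}\sup_{j,s}|r_j(s)|+\sup_{j,s}|\delta u_j(s)|\Big)^2,$$

*where $K=K(L,w,\tau_\pm)$ in case (a), and $K$ has the dependence stated above in case (b).*

Part (c) shows a benefit of independent clocks. The mean of $\langle V,G\rangle$ is the population sum $\zeta\cdot\delta u(t)$, whereas its fluctuations are controlled by single components. Suppose that the bracket is of order one and the mean is of order $\|\varepsilon\|\sqrt N$. The relative noise along $V$ is then $O(N^{-1/2})$ at each instant, without any averaging over time. For a fixed horizon, this holds even in a recurrent network with one tag per neuron on average.

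### 2.6 Noise and memory

We finally ask whether randomness and linear memory are needed. Consider trials on $[0,2]$ with fixed weights and squared-error cost. A rule may observe all inputs, network variables and errors as they occur, and it need not be local. Its **memory** is its state at time $1$. The updates it makes afterwards depend only on this state, on later observations and, if it is randomized, on random numbers independent of the data.

**Theorem 4.**

*(a) There is a two-layer GLE network with $2N$ neurons, $2N$ inputs and an $N\times N$ block $U$ of plastic weights with the following property. Take any deterministic rule whose memory consists of fewer than $N^3-N^2$ real variables. Assume that its memory and its accumulated update at time $1$ depend continuously on the input. Then for some continuous input and target, the total update $\Delta U$ satisfies*

$$\nabla_U\!\int_0^2 C\,dt\ne0\qquad\text{and}\qquad\Big\langle\Delta U,\,-\nabla_U\!\int_0^2 C\,dt\Big\rangle\le0 .$$

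*(b) There is a family of trials for one leaky neuron with $N$ inputs on which every unbiased rule with $\mathbb E\|\Delta W\|^2\le Q\,\|\nabla\int C\,dt\|^2$ needs at least $N/(2Q\ln2)$ bits of memory.*

Both bounds have the right order. On the network in (a), RTRL is exact with $N^3$ variables, while Theorem 1 gives exact expected updates with $O(N)$ variables. On the trials in (b), Corollary 1(c) gives $Q=O(1)$ with $O(N)$ bits.

Part (a) applies to GLE and to any deterministic, continuous modification that adds a bounded number of filter variables per neuron or per synapse. For large $N$, none of these can guarantee descent on all inputs.

## 3 Discussion

Tagging turns temporal credit assignment in a layered network into spatial credit assignment on a random snapshot. It needs neither a record of the past nor a prediction of the future error.

### 3.1 Connection to related approaches

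**Latent equilibrium models.** If $\tau^{\rm r}=\tau^{\rm m}$ everywhere, all gaps can be zero, and (4) reduces to the error circuit of Latent Equilibrium [14]. GLE and its variational refinement handle unequal time constants by filtering the errors [12,13]. Here the errors are unfiltered, and the temporal structure enters through the sampling times.

**RTRL and eligibility traces.** Synaptic traces give exact gradients for one leaky layer below instantaneous layers [6,15]. They can be propagated through depth, but each layer then carries traces for the parameters below it [16]. Our trace follows a single impulse, so all synapses onto a neuron can share it.

**Monte Carlo differentiation.** Sampling paths of a linear system goes back to von Neumann and Ulam [17]. The closest precedent is randomized automatic differentiation [18], which samples paths of a computational graph to save memory. Its authors report variance exponential in depth when neurons are sampled in every layer. We apply the same principle to time indices only. This choice makes the rule causal and local, and in Corollary 1(b) it introduces no depth factor. The estimator in Theorem 3(b) is related to random product formulas for evolution operators [19].

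**Spiking networks.** The differentiation of spike times is taken from event-based gradient methods, which use either a backward pass over recorded spikes [20] or full forward sensitivities [21]. Theorem 1 evaluates the same kind of gradient in expectation, in layered networks, with storage independent of the number of spikes.

**Proof techniques.** Theorem 2 follows the averaging approach to stochastic approximation [22]. The antipodal argument in Theorem 4(a) comes from the theory of nonlinear widths [23]. Theorem 4(b) is a version of the known trade-off between bits and variance in unbiased compression [24].

### 3.2 Neurophysiology

The wave rule needs a short-lived, cell-wide memory that is written by a pulse shared within a layer. Its error neurons need no time constants matched to their forward partners. The trace must instead follow the dynamics of its own cell, and the tag must be calibrated to the gap law.

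In the rule with independent clocks, a synapse weights each pair of ticks by an exponential window, and only when the presynaptic tick comes first. This resembles error-gated spike-timing-dependent plasticity, although our ticks are independent of activity.

Both rules assume transposed feedback weights. As with GLE, they would have to be combined with an alignment mechanism such as [25].

### 3.3 Open questions and future work

Our second-moment bounds are relative to a norm bound, and the actual gradient can be much smaller. The wave rule also produces only one update per cycle. We report no simulations, and the speed of learning on practical tasks remains to be measured.

For heterogeneous layers, the product of the $\kappa_\ell$ can grow exponentially with depth, and the bound for independent clocks grows faster still. For spiking neurons, $\kappa_\ell$ becomes large near grazing threshold crossings. We do not know whether these costs can be avoided at constant memory.

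Theorem 2 covers only the wave rule under assumptions 1–3. The recurrent result covers only leaky integrators and has a truncation horizon. Theorem 4(a) concerns the sign of the update on a worst-case input, and it does not exclude deterministic rules with small absolute error.

## 4 Conclusion

Layered networks of regular neurons can perform exact gradient descent in expectation, locally and in real time, with constant memory per neuron. Continuous deterministic rules can need cubic memory for the weaker goal of always descending. Random timing thus reduces the worst-case memory of real-time credit assignment in such networks from at least cubic to linear.

## 5 Methods

### 5.1 Regularity of the neuron models

For a smooth neuron, differentiable dependence of solutions on the input gives (1), with $h^0=\partial_Ig$ and $h(t,s)=\partial_zg(t)\,\psi(t)$. The trace $\psi$ solves $\dot\psi=(\partial_zf)\psi$ with $\psi(s)=\partial_If(s)$. For a GLE neuron, $u+\tau^{\rm r}\dot u=(1-\alpha)u+\alpha I$, which gives (2).

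For an integrate-and-fire neuron, let $\tau\dot u=-u+I$ with $u(0)<\vartheta$, and reset $u$ to $0$ whenever it reaches $\vartheta>0$. A bounded current produces finitely many spike times $t_n$. By assumption $\dot u(t_n^-)>0$, and $u<\vartheta$ at all other times. Small uniform perturbations of $I$ therefore preserve the number of spikes.

Apply the implicit function theorem to each spike in turn. It shows that the $t_n$ are differentiable in $I$, with

$$\tau\,\delta\dot u=-\delta u+\delta I\ \text{ between spikes},\qquad\delta t_n=-\frac{\delta u(t_n^-)}{\dot u(t_n^-)},\qquad\delta u(t_n^+)=-\dot u(t_n^+)\,\delta t_n .$$

The kernel $\varsigma(t)=t^2e^{-t/\tau_{\rm s}}\mathbf 1_{t>0}$ has a Lipschitz derivative. Hence $r=\sum_n\varsigma(\cdot-t_n)$ is differentiable in the supremum norm, with $\delta r=-\sum_n\varsigma'(\cdot-t_n)\,\delta t_n$.

This has the form (1) with $h^0=0$. The kernel $h(t,s)$ is obtained by starting the homogeneous system from $\delta u(s)=1/\tau$. It takes one variable for $\delta u$ and three for the synaptic filter.

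### 5.2 Mean and second moment of tagged updates

*Proof of Theorem 1.* Let $J_m$ be the operator (1), acting on each neuron of layer $m$. First fix the end time $s_L=t$, draw independent gaps, and put $s_{m-1}=s_m-\Delta_m$.

The time $s_m$ and the vector $e_{m+1}$ depend only on $\Delta_{>m}=(\Delta_{m+1},\dots,\Delta_L)$. For any bounded signal $v$, the definition (3) gives

$$\mathbb E\big[d_m\circ v(s_{m-1})\mid\Delta_{>m}\big]=(J_mv)(s_m),\qquad\mathbb E\big[d_i^2\mid\Delta_{>m}\big]\le\kappa_m, \tag{10}$$

where $i$ is any neuron of layer $m$. The conditional means of the $|d_i|$ are bounded, so all products in the next two displays are integrable.

By (4) and (10), for $m<L$,

$$\mathbb E\big[e_m\cdot v(s_{m-1})\big]=\mathbb E\big[e_{m+1}\cdot(W_{m+1}J_mv)(s_m)\big].$$

For $m=L$, the left side equals $\varepsilon(t)\cdot(J_Lv)(t)$. Start from $v=Vr_{\ell-1}$ for an arbitrary matrix $V$, and iterate:

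$$\mathbb E\langle V,G_\ell\rangle=\varepsilon(t)\cdot\big(J_LW_L\cdots W_{\ell+1}J_\ell Vr_{\ell-1}\big)(t)=-\langle V,\nabla_{W_\ell}C(t)\rangle. \tag{11}$$

The last equality is the chain rule.

The second part of (10) gives $\mathbb E\|e_m\|^2\le\kappa_mw^2\,\mathbb E\|e_{m+1}\|^2$ and $\mathbb E\|e_L\|^2\le\kappa_L\|\varepsilon(t)\|^2$. Since $\|G_\ell\|_F\le R\|e_\ell\|$,

$$\mathbb E\|G_\ell\|_F^2\le\kappa_\ell\cdots\kappa_L\,w^{2(L-\ell)}R^2\|\varepsilon(t)\|^2. \tag{12}$$

The end times $t_n$ of the waves, marked by their gaps $\Delta^{(n)}$, form a stationary marked renewal process. Campbell's formula [26, Ch. 1] states that

$$\mathbb E\sum_nF(t_n,\Delta^{(n)})=\frac1{T_{\rm c}}\int\mathbb E\,F(t,\Delta)\,dt$$

for nonnegative or integrable $F$, where $\Delta$ has the law of the gaps of one wave. Applying it to (11) and (12) proves (5) and (6). ∎

*Proof of Corollary 1.* (a) Let $\bar k(\Delta)=\max_{\tau\in[\tau_-,\tau_+]}e^{-\Delta/\tau}/\tau$. The maximum is attained at the admissible $\tau$ closest to $\Delta$. Integrating over $[0,\tau_-]$, $[\tau_-,\tau_+]$ and $[\tau_+,\infty)$ gives

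$$\int_0^\infty\bar k\,d\Delta=(1-e^{-1})+e^{-1}\ln(\tau_+/\tau_-)+e^{-1}=\Gamma-1 .$$

Take $q_\ell=1/\Gamma$ and $p_\ell=\bar k/\Gamma$. The claim follows from (2) and $\int k_i^2/\bar k\le\int k_i=1$. For $\alpha_i\in[0,1]$, this law also ensures $|d_i|\le\Gamma$.

(b) Take $q_\ell=\alpha$ and $p_\ell=(1-\alpha)k$, with the shared values of the layer. Then (3) gives $d_i=\varphi_i'(s_\ell)$.

(c) Replace $d_i$ by a $\{0,1\}$ variable and $\hat r_i$ by a $\{-1,1\}$ variable, independently and with the same means. Each entry of $G_\ell$ is multilinear in the tags, so (11) is unchanged. The bound (12) now holds for every realization, with $R^2$ the largest width. If the rest intervals are also exponential, the position of the wave is a finite Markov chain and no timers are needed. ∎

### 5.3 Tracking the gradient flow

*Proof of Theorem 2.* The constant $K$ may change from line to line. Let $\mathcal W$ be the set of weights whose operator norms are all at most $w$. Norms of weights and updates are Frobenius norms.

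**Fading memory.** Put $\breve u=u+\tau^{\rm r}\dot u$. This is linear in the current and satisfies

$$\|\breve u_\ell(t)\|\le\|I_\ell(t)\|+\int_0^\infty\bar k(\Delta)\,\|I_\ell(t-\Delta)\|\,d\Delta .$$

For $\gamma=1/(2\tau_+)$, the integral $\int\bar k\,e^{\gamma\Delta}d\Delta$ is finite.

Consider two runs with weight histories in $\mathcal W$ and measurable inputs bounded by $R$. Put $\rho(s)=R\|\theta(s)-\theta'(s)\|+\|x(s)-x'(s)\|$. Induction over the layers, using $I-I'=(W-W')r+W'(r-r')$, gives

$$\|r_\ell\|\le KR,\qquad\|\breve u_\ell(t)-\breve u_\ell'(t)\|\le K\sup_{s\le t}e^{-\gamma(t-s)}\rho(s).$$

Let wave $n$ occupy $[\sigma_n,t_n]$, and put $F_n=G^{(n)}/R$. Each block of $F_n$ is a product of the factors $\operatorname{diag}(d_m)$, $W_m^{\mathsf T}$, $\varepsilon$ and $\hat r/R$. These are bounded by $K$, and they are $K$-Lipschitz in $\breve u$, $x$ and the weights. For two runs with the same pulses and targets, it follows that

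$$\|F_n\|\le K,\qquad\|F_n-F_n'\|\le K\sup_{s\le t_n}e^{-\gamma(\sigma_n-s)_+}\rho(s). \tag{13}$$

Write $F_n(\theta)$ for the value obtained when the weights equal $\theta$ at all times. The kernels are integrable, so (11) also holds with an infinite past. Stationarity and bounded convergence give $\mathbb EF_n(\theta)=-\nabla\mathcal C(\theta)/R$. By (13), this mean is bounded by $K$ and is $K$-Lipschitz in $R\theta$ on $\mathcal W$.

**Earlier updates.** Suppose $\theta_0,\dots,\theta_n\in\mathcal W$. Each update moves $R\theta$ by at most $K\eta$. Updates are at least $t_0$ apart, and none occurs during a wave. Hence

$$R\|\theta(s)-\theta_n\|\le K\eta\big(1+(\sigma_n-s)_+/t_0\big),$$

and (13) yields $\|F_n-F_n(\theta_n)\|\le K\eta$.

**Sampling noise.** Put $\bar\theta_n=\bar\theta(n\eta)$ and $\xi_n=F_n(\bar\theta_n)-\mathbb EF_n(\bar\theta_n)$. By stationarity, the mean of $\xi_n$ given all pulses depends only on the gaps of wave $n$. These conditional means are therefore independent and centered.

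For $m<n$, let $g=(n-m)t_0$, so that $g\le\sigma_n-t_m$. Given the pulses, $\xi_m$ depends on the stream up to time $t_m$. By (13), setting $x$ to zero before $\sigma_n-g/2$ changes $F_n(\bar\theta_n)$ by at most $K\min(1,Re^{-\gamma g/2})$. The modified variable depends only on the stream from $t_m+g/2$ onwards. Thus

$$|\mathbb E\langle\xi_m,\xi_n\rangle|\le K\min(1,Re^{-\gamma g/2})+K\beta(g/2).$$

Summing over $n$ gives at most $K\ln(2R)$. A block of $b$ consecutive terms therefore satisfies $\mathbb E\|\sum\xi_m\|^2\le Kb\ln(2R)$.

Every initial segment is a union of dyadic blocks, with at most one of each length. Apply Cauchy–Schwarz to this decomposition, and bound the chosen blocks by the sum over all dyadic blocks. For $\Xi=\max_{n\le S/\eta}\|\sum_{m<n}\xi_m\|$, this gives the Rademacher–Menshov bound

$$\mathbb E\,\Xi^2\le K\eta^{-1}\ln^2(1/\eta)\ln(2R). \tag{14}$$

**Comparison.** Put $z_n=R(\theta_n-\bar\theta_n)$. Along the flow, $R(\bar\theta_{n+1}-\bar\theta_n)$ differs from $\eta\,\mathbb EF_n(\bar\theta_n)$ by at most $K\eta^2$.

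If $\|z_m\|\le1$ for all $m\le n$, then $\theta_0,\dots,\theta_n\in\mathcal W$, and the estimates above give

$$\|z_{n+1}\|\le K\eta\sum_{m\le n}\|z_m\|+\eta\,\Xi+KS\eta .$$

Gronwall's inequality then yields $\|z_{n+1}\|\le K\eta(\Xi+1)$. On the event that the right side is at most $\delta\le1$, the induction continues up to $S/\eta$. Markov's inequality and (14) bound the probability of the complementary event as claimed. ∎

### 5.4 Independent clocks

*Proof of Theorem 3.* Write $r_*$ and $u_*$ for the two suprema in part (c).

**Layered networks.** The ages $a_j$ are independent with density $p$, and $\hat\lambda_m$ depends only on the ages in layers $m$ and above. Define

$$\Lambda_m(\mu)=\mathbb E\int_0^\infty e^{\mu a}\|\hat\lambda_m(a)\|^2\,da .$$

For $\mu\le1/\tau_+$,

$$\int_0^\infty e^{\mu a}k_i(a)^2\,da=\frac1{\tau_i(2-\mu\tau_i)}\le\frac1{\tau_-}.$$

Hence $\Lambda_L(\mu)\le\|\varepsilon\|^2/\tau_-$. For $m<L$, integrating over the ages in layer $m$ gives

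$$\Lambda_m(\mu)\le\frac1{\tau_-}\,\mathbb E\sum_je^{\mu a_j}e_j(a_j)^2\le\frac{w^2}{\nu\tau_-}\,\Lambda_{m+1}(\mu+\nu).$$

In the same way, $\mathbb E\|G_\ell\|_F^2\le R^2\Lambda_\ell(\nu)/\nu$. The exponent never exceeds $L\nu=1/\tau_+$, so iterating proves the bound in (a).

Now let $V$ perturb $W_\ell$, with first-order responses $\delta I_m$ and $\delta u_m$. Put

$$X_m=\int_0^\infty\hat\lambda_m(a)\cdot\delta I_m(t-a)\,da\quad(\ell\le m\le L),\qquad X_{\ell-1}=\langle V,G_\ell\rangle .$$

Since $\delta u_i=k_i*\delta I_i$, we have $X_L=\zeta\cdot\delta u_L(t)=-\langle V,\nabla C(t)\rangle$. For $\ell\le m<L$,

$$X_m=\sum_{j\in\text{layer }m}e_j(a_j)\,\delta u_j(t-a_j).$$

Given the ages above layer $m$, these summands are independent. By (8) and $\delta I_{m+1}=W_{m+1}(\varphi'\circ\delta u_m)$, their sum has conditional mean $X_{m+1}$. Its expected conditional variance is at most $u_*^2w^2\Lambda_{m+1}(\nu)/\nu$.

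Likewise, (9) shows that $X_{\ell-1}$ has conditional mean $X_\ell$, with expected conditional variance at most $r_*^2\|V\|_{\rm op}^2\Lambda_\ell(\nu)/\nu$. So $X_L,\dots,X_{\ell-1}$ is a martingale. Its mean proves unbiasedness, and adding the variances of its increments proves (c) in this case.

**Recurrent networks.** Ages beyond $t$ do not contribute, so we may assume $H\le t$. On $[0,H]$, the $\Pi_j$ are independent Poisson processes in the variable $a$. Let $d\tilde\Pi_j=d\Pi_j-\nu\,da$.

We use the standard isometry for these processes. For predictable square-integrable integrands, the integrals against different $\tilde\Pi_j$ are centered and orthogonal, and $\mathbb E\|\int f\,d\tilde\Pi_j\|^2=\nu\int\mathbb E\|f\|^2da$.

The process $\hat\lambda$ is predictable. It has all moments, because each tag increases its norm by at most a constant factor. Equation (8) is equivalent to

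$$\tau\circ d\hat\lambda=\big(-\hat\lambda+\varphi'\circ W^{\mathsf T}\hat\lambda\big)\,da+\nu^{-1}\varphi'\circ(W^{\mathsf T}\hat\lambda)\circ d\tilde\Pi, \tag{15}$$

with $\hat\lambda(0)=\lambda(0)$.

A bound $\|\Phi(a,b)\|\le Ae^{-\gamma(a-b)}$ always holds with $A=1$ and $\gamma=-w/\tau_-$, so we allow either sign of $\gamma$. Put $\Lambda(a)=\mathbb E\|\hat\lambda(a)\|^2$. Variation of constants in (15) and the isometry give

$$\Lambda(a)\le\frac{A^2\|\varepsilon\|^2}{\tau_-^2}e^{-2\gamma a}+\frac{A^2w^2}{\nu\tau_-^2}\int_0^ae^{-2\gamma(a-b)}\Lambda(b)\,db .$$

By Gronwall's inequality,

$$\Lambda(a)\le\frac{A^2\|\varepsilon\|^2}{\tau_-^2}\exp\Big[\Big(\frac{A^2w^2}{\nu\tau_-^2}-2\gamma\Big)a\Big]. \tag{16}$$

The response to $V$ solves $\tau\circ\delta\dot u=-\delta u+W(\varphi'\circ\delta u)+Vr$, with $\delta u(t-H)=0$ and $\delta u_j=0$ for inputs. Differentiate $\hat\lambda(a)\cdot(\tau\circ\delta u(t-a))$ using (15), and integrate over $[0,H]$. All drift terms cancel except $-\hat\lambda\cdot Vr$. Together with (9), this gives

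$$\langle V,G\rangle=\zeta\cdot\delta u(t)+\frac1\nu\sum_j\int_0^H\Big[\varphi_j'\,(W^{\mathsf T}\hat\lambda)_j\,\delta u_j+(V^{\mathsf T}\hat\lambda)_j\,r_j\Big]d\tilde\Pi_j ,$$

where forward quantities in the integrand are evaluated at $t-a$.

The first term is the negative truncated derivative along $V$, and the second is centered. This proves unbiasedness. The isometry also gives

$$\operatorname{Var}\langle V,G\rangle\le\frac{(wu_*+\|V\|_{\rm op}r_*)^2}{\nu}\int_0^H\Lambda\,da .$$

Splitting $d\Pi_j=\nu\,da+d\tilde\Pi_j$ in (9) gives

$$\big(\mathbb E\|G\|_F^2\big)^{1/2}\le R\int_0^H\sqrt\Lambda\,da+R\Big(\frac1\nu\int_0^H\Lambda\,da\Big)^{1/2}.$$

With (16), these are the bounds in (b) and (c). Under the stability assumption, the exponent in (16) is at most $-\gamma a$, so both bounds are uniform in $H$. Finally, the truncation error is at most $R\int_H^t\|\lambda(a)\|\,da$, and $\|\lambda(a)\|\le A\|\varepsilon\|e^{-\gamma a}/\tau_-$. ∎

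### 5.5 Memory lower bounds

*Proof of Theorem 4(a).* The first layer has $N$ instantaneous neurons with $\varphi=\tanh$ and currents $Ux+o$. Here $x$ and $o$ each comprise $N$ inputs, and we evaluate the rule at $U=0$. The second layer has $N$ linear leaky neurons with distinct time constants $\tau_n\in[1,2]$, and all its weights equal $1/N$.

Let the $o_i$ be nonzero continuous bumps with disjoint supports in $(0,1/2)$. On $[0,1]$, define the $N^2$ functions

$$f_{ni}(s)=k_n(1-s)\,\varphi'(o_i(s)).$$

These are linearly independent. Suppose $\sum_{n,i}c_{ni}f_{ni}=0$. On $(1/2,1)$ all slopes equal one, and distinct exponentials are independent, so $\sum_ic_{ni}=0$ for each $n$. On an interval where $o_i\ne0$, the relation then reduces to

$$\big(\varphi'(o_i(s))-1\big)\sum_nc_{ni}k_n(1-s)=0 .$$

Hence all $c_{ni}$ vanish.

Let $\mathcal X$ be the space of inputs that vanish after time $1$ and whose components on $[0,1]$ lie in the span of the functions $s(1-s)f_{ni}(s)$. Its dimension is $N^3$. The sensitivity of output $n$ to $U_{ij}$ at time $1$ is

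$$Z_{nij}(x)=\frac1N\int_0^1f_{ni}(s)\,x_j(s)\,ds .$$

The weighted Gram matrix of the $f_{ni}$ is positive definite, so the linear map $Z$ is injective on $\mathcal X$.

Because $U=0$, the network trajectory does not depend on $x$. Let the target equal the output on $[0,1]$. The memory and the accumulated update at time $1$ define a continuous map from the unit sphere of $\mathcal X$ into a space of dimension at most $N^3-1$. The Borsuk–Ulam theorem states that a continuous map $S^m\to\mathbb R^m$ takes equal values at some pair of antipodes. So there is an $x\ne0$ for which $x$ and $-x$ produce the same memory and the same accumulated update.

Choose $n$ such that the matrix $Z_{n\cdot\cdot}(x)$ is nonzero. On $(1,2)$, let the target of output $n$ exceed that output by a nonzero bump $\chi\ge0$, and leave all other errors at zero. Observations after time $1$ coincide for $\pm x$, so the total update is the same in both trials. The negative gradients, however, are

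$$\pm Z_{n\cdot\cdot}(x)\int_1^2\chi(t)\,e^{-(t-1)/\tau_n}\,dt .$$

These are nonzero and opposite, so one of them has a nonpositive inner product with the update. ∎

*Proof of Theorem 4(b).* Take a linear leaky neuron with zero weights and inputs $x_j=\sigma_j\chi_0(t)$. Here $\sigma$ is uniform on $\{-1,1\}^N$, and $0\le\chi_0\le1$ is a nonzero bump in $(0,1)$. Let the target be $\pm\chi(t)$, with $\chi$ as above. The negative gradient is $\pm g\sigma$ for a constant $g>0$.

Let $m$ be the memory, consisting of $B$ bits, and let $\omega$ denote the random numbers of the rule. The total update has the form $A_0(\sigma,\omega)+A_\pm(m,\omega)$. Put $\hat\sigma=(A_+-A_-)/(2g)$, which is a function of $(m,\omega)$.

Unbiasedness gives $\mathbb E[\hat\sigma\mid\sigma]=\sigma$, and the parallelogram law gives $\mathbb E\|\hat\sigma\|^2\le QN$. With $\mu=\mathbb E[\sigma\mid m,\omega]$, Cauchy–Schwarz yields

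$$N=\mathbb E\langle\hat\sigma,\sigma\rangle=\mathbb E\langle\hat\sigma,\mu\rangle\le\big(QN\,\mathbb E\|\mu\|^2\big)^{1/2}.$$

Write $\mathcal I$ for mutual information in nats. Pinsker's inequality and the independence of the $\sigma_j$ give

$$\mathbb E\|\mu\|^2\le2\sum_j\mathcal I(\sigma_j;m,\omega)\le2\,\mathcal I(\sigma;m\mid\omega)\le2B\ln2 .$$

Therefore $B\ge N/(2Q\ln2)$.

For the matching upper bound, each wave of the two-bit rule contributes an update of norm at most $\sqrt N\max\chi$. The number of waves in $[0,2]$ has a finite second moment that does not depend on $N$, so $Q=O(1)$. ∎
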